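# Degree Lower Bounds for Loss Functions without Spurious Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set that is the real solution set of equations of degree $m$ has a sum-of-squares loss function of degree $2m$. We show that removing spurious minimizers can cost an unbounded factor in the degree. Let $m$ be large, and let $n$ be large enough in terms of $m$. We construct a nonempty open set of systems of $n$ equations of degree $m$ in $n$ variables, each with a finite nonempty real solution set. For these solution sets, every polynomial loss function without spurious minimizers has degree at least $(\frac12-o(1))\,m\log_2 m$. For loss functions without local maximizers, the worst-case degree has order exactly $m^2$, where the worst case is over all dimensions and all square systems of degree $m$ whose complex solutions are nonsingular.

## 1. Introduction

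We ask how much the degree of a loss function must grow when spurious minimizers are forbidden. Let $S=\{u_1,\ldots,u_k\}$ be a nonempty subset of $\mathbb R^n$. A polynomial $f$ is a *loss function* for $S$ if its set of global minimizers is $S$. We always normalize the minimum value to zero. A local minimizer outside $S$ is called *spurious*. Suppose that
$$S=V_{\mathbb R}(p):=\{x\in\mathbb R^n: p(x)=0\}$$
for a tuple $p$ of polynomials of degree $m$. Then $\|p\|^2$ is a sum-of-squares (SOS) loss function of degree $2m$, however large $k$ is.

Nie and Zhong [7] pursue two goals: low degree, and absence of spurious minimizers. For sets in generic position they construct SOS loss functions from minimum-degree generators of the vanishing ideal. These can have spurious minimizers. They also give a quartic without spurious minimizers for the vertices of a simplex, and carry it to other sets by transformations. When $k>n+1$, that quartic is defined on $\mathbb R^{k-1}$ rather than on $\mathbb R^n$. This leaves open whether both goals can be met in the original space, even up to a constant factor in the degree.

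Without a degree restriction there is no obstacle. Sontag [8] constructs polynomials with prescribed local minimizers, by moving $S$ onto a coordinate axis. His change of coordinates also yields a loss function
$$\prod_{i=1}^k(z_1-t_i)^2+\sum_{j=2}^n\big(z_j-q_j(z_1)\big)^2$$
without spurious minimizers. Here $z$ is a generic linear coordinate system, the $t_i$ are the first coordinates of the points, and the $q_j$ interpolate the other coordinates. The degree is $2k$, which can be exponential in $n$ for fixed $m$. Bauer, Catanese and Di Scala [2] show that $\prod_i\|x-u_i\|^2$ can have arbitrarily many spurious minimizers in $\mathbb R^3$. Their examples, like the one in [7], concern a particular loss function. We know of no earlier lower bound that separates the two goals over all polynomial loss functions.

### Contributions

Call $p=(p_1,\ldots,p_n)$ a *regular system of degree $m$* if each $p_i$ has degree $m$ and the Jacobian is nonsingular at every complex zero. Such a system has finitely many zeros. We prove the following.

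- For $n$ large enough in terms of $m$, there is a nonempty open set of regular systems of degree $m$ with real zeros, for which every loss function for $V_{\mathbb R}(p)$ without spurious minimizers has degree at least
$$\big(\tfrac12-o(1)\big)\,m\log_2 m\qquad(m\to\infty).$$
The bound covers all polynomials, whether or not they are SOS or coercive (Theorem 4.2 and Corollary 4.3).

- For $m\ge6$ and $n$ large enough, there is a nonempty open set of regular systems with real zeros for which every loss function of degree at most $m^2/16$ has a local maximizer (Theorem 5.2).

- The order $m^2$ in the second result is sharp. For $m,n\ge2$, every regular system with a real zero has an SOS loss function of degree at most $2m^2+2$ without local maximizers (Proposition 5.3).

The lower bounds use one construction. Near each vertex of $\{0,1\}^n$ we place a tiny copy of a system whose coefficients are encoded by that vertex. Each coefficient has degree comparable to $m$ in the vertex. So a loss function of degree $O(m)$ can depend on the coefficients only with bounded degree, in a sense made precise in Proposition 3.4. We then show that avoiding spurious minimizers requires logarithmic degree in the coefficients.

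Section 2 fixes notation, and Section 3 gives the construction. Sections 4 and 5 treat spurious minimizers and local maximizers, respectively.

## 2. Preliminaries

### Notation

We write $\mathbb N=\{0,1,\ldots\}$ and $[k]=\{1,\ldots,k\}$. The unit vectors are $e_i$, the Euclidean norm is $\|\cdot\|$, and $|v|$ is the sum of the entries of a nonnegative vector $v$. The space of polynomials of degree at most $m$ is $\mathbb R[x]_m$. For a polynomial $\varphi$, the sum and the maximum of the absolute values of its coefficients are $\|\varphi\|_1$ and $\|\varphi\|_\infty$.

Regular systems form a semialgebraic subset of $(\mathbb R[x]_m)^n$. It is dense, because the critical values of a complex polynomial map lie in a proper algebraic subset. Hence it contains a dense open set.

In the proofs the degrees are fixed and $n\to\infty$. Constants in $O(\cdot)$ may depend on the fixed parameters. They never depend on $n$, or on the vertices and points considered. In particular, an integer vector of norm $O(1)$ has $O(1)$ nonzero entries. If $\deg\varphi=O(1)$ and all entries of $x,x'$ are $O(1)$, then
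$$|\varphi(x)|=O(\|\varphi\|_1),\qquad |\varphi(x)-\varphi(x')|=O\big(\|\varphi\|_1\max_i|x_i-x_i'|\big).\tag{2.1}$$

**Lemma 2.1.** *For each $k$ there is $C>0$ with the following property. For every polynomial $\varphi\neq0$ of degree at most $k$, in any number of variables, there is an integer point $u$ with at most $k$ nonzero entries such that $0\le u_i\le\deg_{x_i}\varphi$ and $|\varphi(u)|\ge\|\varphi\|_\infty/C$.*

*Proof.* Choose a monomial whose coefficient has the largest absolute value. Set all variables outside it to zero. At most $k$ variables remain. Lagrange interpolation on the stated grid expresses the chosen coefficient as a combination of values, with total weight bounded in terms of $k$. ∎

## 3. A class of polynomial systems

Fix integers $L\ge0$, $d\ge1$ and $h\ge2$, and put
$$m=h+2d,\qquad D=(L+1)h-1.\tag{3.1}$$

**Definition 3.1.** For each $n$, let $(g_\alpha)_{\alpha\in\mathcal A}$ be a family of polynomial maps $\mathbb R^n\to\mathbb R^n$ in a variable $s$. It is *admissible* if:

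1. the maps have integer coefficients and degree at most $d$, and their number is $O(n^{h-1})$;
2. the family contains the constant maps $e_1,\ldots,e_n$ and the map $2s$;
3. for $\|s\|=O(1)$, the norm of $g_\alpha(s)$ and the operator norm of its Jacobian are $O(1)$, uniformly in $\alpha$.

Fix an admissible family. For $a\in\mathbb R^{\mathcal A}$, write $g[a]=\sum_\alpha a_\alpha g_\alpha$.

### 3.1. The construction

Let $B=\lceil\log_2n\rceil^2$ and $\ell=\lfloor n/B^2\rfloor$. From the coordinates of $x\in\mathbb R^n$, form $B^2$ disjoint blocks $x^{(1)},\ldots,x^{(B^2)}$ of length $\ell$. For large $n$, there are enough $h$-element subsets of $[\ell]$ to choose distinct ones
$$T_{\alpha,i}\qquad(\alpha\in\mathcal A,\ 0\le i\le B).$$
Define a map $c:\mathbb R^n\to\mathbb R^{\mathcal A}$ of degree $h$ by
$$c_\alpha(x)=\sum_{k=1}^{B^2}\sum_{i=0}^B(-2)^{-i}\prod_{l\in T_{\alpha,i}}x^{(k)}_l.$$
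For a positive integer $j$, put
$$\sigma_j(x)=\big(j(x_i-x_i^2)\big)_{i\in[n]},\qquad p^j(x)=g[c(x)]\big(\sigma_j(x)\big).$$
The system $p^j$ has degree at most $m$.

For a vertex $v\in\{0,1\}^n$, the map $\sigma_j$ has the local inverse
$$X_{v,j}(s)=\Big(\tfrac12+(v_i-\tfrac12)\sqrt{1-4s_i/j}\Big)_{i\in[n]},\qquad s\in[-j/5,j/5]^n.$$
As $j\to\infty$, it converges to the constant $v$, in the $C^1$ sense on compact sets.

Choose a nonempty open set $\mathcal U_j$ of regular systems of degree $m$, so close to $p^j$ that the following holds. For all $p\in\mathcal U_j$ and all $v$, the maps $p\circ X_{v,j}$ and $p^j\circ X_{v,j}$ differ by at most $1/j$ in the $C^1$ norm. Then, for fixed $n$ and any choices $\tilde p^j\in\mathcal U_j$,
$$\tilde p^j\circ X_{v,j}\longrightarrow g[c(v)]\quad\text{in the } C^1\text{ sense on compact sets.}\tag{3.2}$$
Some vertex has $g[c(v)]=2s$. So every system in $\mathcal U_j$ has a real zero when $j$ is large.

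### 3.2. Limits of loss functions

**Definition 3.2.** A *limit loss* is a polynomial $F(x,s)$ of degree at most $D$, multilinear in $x$, with $\|F\|_\infty=1$, such that for every vertex $v$
$$F(v,\cdot)\ge0,\qquad F(v,z)=0\ \text{ at every nonsingular real zero } z\text{ of } g[c(v)].\tag{3.3}$$

We consider two further properties. Each is required for all vertices $v$.

**(Min)** On every closed ball containing no zero of $g[c(v)]$, the minimum of $F(v,\cdot)$ is attained on the boundary.

**(Max)** On every closed ball, the maximum of $F(v,\cdot)$ is attained on the boundary.

**Proposition 3.3.** *Fix $n$ large enough for the construction. If no limit loss satisfies* (Min), *then for all large $j$ and all $p\in\mathcal U_j$, every loss function for $V_{\mathbb R}(p)$ of degree at most $D$ has a spurious minimizer. The same holds with* (Max) *and local maximizers.*

*Proof.* Suppose that, for infinitely many $j$, some $\tilde p^j\in\mathcal U_j$ has a loss function $f_j$ of degree at most $D$ without spurious minimizers. Repeatedly replacing $x_i^2$ by $x_i-s_i/j$ gives
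$$f_j(x)=F_j(x,\sigma_j(x)),$$
where $F_j\ne0$ is multilinear in $x$ and has degree at most $D$. Scale $f_j$ so that $\|F_j\|_\infty=1$, and pass to a subsequence with $F_j\to F$. Then $f_j\circ X_{v,j}\to F(v,\cdot)$ uniformly on compact sets, so $F(v,\cdot)\ge0$. By (3.2), every nonsingular zero of $g[c(v)]$ is a limit of zeros of $\tilde p^j\circ X_{v,j}$. This gives (3.3).

Let $Q$ be a closed ball containing no zero of $g[c(v)]$. For large $j$, it contains no zero of $\tilde p^j\circ X_{v,j}$. Since $X_{v,j}$ is a local diffeomorphism, $f_j\circ X_{v,j}$ has no local minimizer in the interior of $Q$. Its minimum over $Q$ is therefore attained on $\partial Q$, and this passes to the limit. Thus $F$ satisfies (Min), a contradiction. If instead the $f_j$ have no local maximizers, the same argument gives (Max). ∎

### 3.3. Dependence on the coefficients

A limit loss need not depend on $v$ through $c(v)$ alone. It can, for instance, read individual digits of $c(v)$. The next proposition overcomes this difficulty. For a positive integer $r$, let
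$$A_r=\{a\in2^{-B}\mathbb Z^{\mathcal A}:\ a\text{ has at most } r\text{ nonzero entries, all in }[-r,r]\},$$
$$W_r=\{v\in\{0,1\}^n:\ |v|\le rB,\ c(v)\in A_r\}.$$
The proof starts from the symmetrization method of Minsky and Papert [6].

**Proposition 3.4.** *For each $r$ there is $r'\ge r$ such that the following holds for all large $n$. Let $F$ be a limit loss. For each $v\in W_r$ there is a polynomial $\Phi_v(a,s)$, whose definition does not involve $r$, such that:*

1. *$\deg_a\Phi_v\le L$, $\deg_s\Phi_v\le D$ and $\|\Phi_v\|_1\le n^{D+1}$;*
2. *$\Phi_v(c(v),s)=F(v,s)$;*
3. *for all $a\in A_r$ and $s\in\mathbb R^n$, there is $w\in W_{r'}$ with $c(w)=a$ and $|\Phi_v(a,s)|\le n\,F(w,s)$;*
4. *$\Phi_v(a,z)=0$ for all real $a,z$ with $g[a](z)=0$.*

*Proof.* Let $K\ge B^2-rB$ be the number of blocks on which $v$ vanishes. Let $\mathcal T$ be the set of nonempty subsets of $[\ell]$ with at most $h$ elements. Take $Y\in\mathbb N^{\mathcal T}$ with $|Y|\le K$. For each $T$, put the indicator vector of $T$ into $Y_T$ of the empty blocks, using distinct blocks chosen uniformly at random. The resulting vertex $w$ satisfies
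$$c(w)=c(v)+\pi(Y),\qquad \pi(Y)_\alpha:=\sum_{i=0}^B(-2)^{-i}Y_{T_{\alpha,i}}.$$
Let $\bar F(Y,s)$ be the mean of $F(w,s)$.

Consider a monomial of $F$. It meets $q\le D$ of the empty blocks, in nonempty sets $U_1,\ldots,U_q\subseteq[\ell]$. Put
$$P_U(Y)=\sum_{T\supseteq U}Y_T,\qquad U_J=\bigcup_{i\in J}U_i.$$
By Möbius inversion over the partitions $\Pi$ of $[q]$, the factor in these blocks has mean
$$\frac1{K(K-1)\cdots(K-q+1)}\sum_\Pi\prod_{J\in\Pi}(-1)^{|J|-1}(|J|-1)!\,P_{U_J}(Y).\tag{3.4}$$
This formula extends $\bar F$ to a polynomial of degree at most $D$ in $Y\in\mathbb R^{\mathcal T}$. Define
$$\lambda(b)=\sum_\alpha b_\alpha\sum_{\emptyset\ne T\subseteq T_{\alpha,0}}(-1)^{h-|T|}e_T,\qquad \Phi_v(a,s)=\bar F\big(\lambda(a-c(v)),s\big).$$
Note that $\pi(\lambda(b))=b$. Part (2) is immediate.

*Part (1).* For nonempty $U$, the number $P_U(\lambda(b))$ equals $b_\alpha$ if $U=T_{\alpha,0}$ for some $\alpha$, and is zero otherwise. So a partition contributes to (3.4) only if every $U_J$ has $h$ elements. Then $h|\Pi|\le D$, that is, $|\Pi|\le L$. The polynomial $F$ has at most $(2n+1)^D$ monomials. Hence $\|\Phi_v\|_1=O(n^D)$.

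*Part (3).* Put $b=a-c(v)\in A_{2r}$. Let $\mathcal R$ consist of the following vectors, for all $\alpha$ with $b_\alpha\ne0$:
$$e_T\quad(\emptyset\ne T\subsetneq T_{\alpha,0}),\qquad R_{\alpha,i}=e_{T_{\alpha,i-1}}+2e_{T_{\alpha,i}}\quad(i\in[B]).$$
These are $O(B)$ nonnegative integer vectors in $\ker\pi$. We claim that there are real numbers $t_R=O(1)$ such that
$$Y^0=\lambda(b)+\sum_{R\in\mathcal R}t_RR\in\mathbb N^{\mathcal T},\qquad |Y^0|=O(B).$$
Use the vectors $e_T$ to cancel the entries with $|T|<h$. For each $\alpha$, give $R_{\alpha,i}$ the multiplier $t_i$, where
$$t_1=2r-b_\alpha\ge0,\qquad t_{i+1}=\lceil2t_i\rceil-2t_i.$$
The entry at $T_{\alpha,0}$ becomes $2r$. The entry at $T_{\alpha,i}$ becomes $\lceil 2t_i\rceil$ for $0<i<B$. By induction $t_i\in2^{i-1-B}\mathbb Z$, so the last entry $2t_B$ also lies in $\mathbb N$. This proves the claim.

The polynomial $G(y)=\bar F(Y^0+\sum_Ry_RR,\,s)$ has degree at most $D$. Newton's forward difference formula gives
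$$\Phi_v(a,s)=G(-t)=\sum_{\beta\in\mathbb N^{\mathcal R},\ |\beta|\le D}\ \prod_R\binom{-t_R}{\beta_R}\,\Delta^\beta G(0).$$
This is a combination of values $G(y)$ with $y\in\mathbb N^{\mathcal R}$ and $|y|\le D$. The absolute values of its coefficients sum to $O(B^D)\le n$. Each such $y$ gives a count vector with sum $O(B)\le K$ and image $b$ under $\pi$. So $G(y)$ is a mean of values $F(w,s)$ with $c(w)=a$ and $|w|=O(B)$. This proves (3).

*Part (4).* Write $a=(a',a'')$, where $a'$ holds the coefficients of the constant maps. The equation $g[a](z)=0$ says that $a'=-g[(0,a'')](z)$. Substituting this into $\Phi_v$ gives a polynomial $\varphi(a'',z)$ of degree $O(1)$.

Suppose $\varphi\ne0$. By Lemma 2.1, it is nonzero at an integer point of norm $O(1)$. There the Jacobian $J$ of $g[a]$ at $z$ has norm $O(1)$. Add an integer $t>\|J\|$ to the coefficient of the map $2s$. Since $\varphi$ has bounded degree, we can choose $t=O(1)$ so that $\varphi$ stays nonzero. Now $z$ is a zero of $g[a]$ with nonsingular Jacobian $J+2tI$, and $a$ is an integer vector of norm $O(1)$. Part (3), with a larger $r$, and (3.3) give $\Phi_v(a,z)=0$. This is a contradiction. ∎

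Every vertex with $|v|\le D$ lies in $W_{2^D}$. So Lemma 2.1, applied to a limit loss $F$, gives
$$v^*\in W_{2^D},\qquad z^*\in\mathbb Z^n,\qquad\|z^*\|=O(1),\qquad F(v^*,z^*)\ge1/C,\tag{3.5}$$
with $C$ independent of $n$.

## 4. Spurious minimizers

We will write $\Phi_v$ as a polynomial in the Taylor coefficients of a potential. A rescaling then isolates one face of its Newton polytope, as in Viro's patchworking (see [4]). We first find a face that omits a long range of Taylor orders.

### 4.1. A gap lemma

**Lemma 4.1.** *Let $\mu>5\cdot4^L$. Let $\Gamma\subseteq\mathbb N^\mu$ be nonempty, with $\gamma_1\ge1$ and $|\gamma|\le L$ for all $\gamma\in\Gamma$. Put*
$$E_\gamma(\theta)=\sum_{l<\theta}\gamma_l(\theta-l),\qquad E(\theta)=\min_{\gamma\in\Gamma}E_\gamma(\theta).$$
*There are a rational non-integer $\theta\in(5,\mu)$ and positive integers $k,\nu,\omega$ with $3k+2<\theta$, such that every $\gamma\in\Gamma$ with $E_\gamma(\theta)=E(\theta)$ satisfies*
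$$\sum_{l<\theta}\gamma_l=\nu,\qquad\sum_{l<\theta}l\gamma_l=\omega,\qquad\gamma_l=0\ \ (k<l<\theta).\tag{4.1}$$

*Proof.* Remove from $(5,\mu)$ the integers and the finitely many points where two distinct affine pieces of the functions $E_\gamma$ meet. On each remaining interval, all minimizing $\gamma$ have the same sums $\nu$ and $\omega$, and $E(\theta)=\nu\theta-\omega$. The function $\psi=E(\theta)/\theta$ is continuous, takes values in $[0,L]$, and satisfies
$$\theta\psi'=\omega/\theta=\nu-\psi.$$

Suppose that $\omega\ge\theta/3$ throughout these intervals. Let $\phi(t)$ be the number in $[\frac13,\frac43)$ congruent to $-t$ modulo $1$. Since $\nu$ is an integer, $\theta\psi'\ge\phi(\psi)$. Hence
$$\ln\frac\mu5=\int_5^\mu\frac{d\theta}\theta\le\int_0^L\frac{dt}{\phi(t)}=L\ln4,$$
contrary to the assumption on $\mu$.

So $\omega<\theta/3$ at some rational $\theta$ in one of the intervals. Put $k=\max(1,\omega-1)$. Then $3k+2<\theta$. If a minimizing $\gamma$ has $\gamma_l>0$ with $1<l<\theta$, then $l+1\le\omega$, because $\gamma_1\ge1$. Thus $l\le k$. ∎

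### 4.2. Gradient systems

Introduce a formal variable $\rho$ of weight $2$, and give each $s_i$ weight $1$. Let $\mathcal A$ be the set of monomials in $(s,\rho)$ of weights $1,\ldots,\mu$. Identify $\mathbb R^{\mathcal A}$ with their span. For $a\in\mathbb R^{\mathcal A}$, let $a_{[l]}$ be its part of weight $l$, and put
$$\hat a(s)=a(s,\|s\|^2),\qquad g[a]=\nabla\hat a.\tag{4.2}$$
The variable $\rho$ allows radial polynomials to have $O(1)$ terms.

This family is admissible for $d=\mu-1$ and $h\ge\mu+1$, provided $\mu\ge 2$. Indeed, it has $O(n^\mu)$ members and contains $\nabla s_i=e_i$ and $\nabla\|s\|^2=2s$. Condition 3 holds because each member is the gradient of a product of at most $\mu$ factors $s_i$ or $\|s\|^2$.

For $z\in\mathbb R^n$, define the translation
$$\tau_za=a\big(s+z,\ \rho+2z^Ts+\|z\|^2\big)-\hat a(z)\in\mathbb R^{\mathcal A}.$$
Direct expansion gives three facts.

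**(T1)** We have $\tau_z\tau_{z'}=\tau_{z+z'}$ and $\widehat{\tau_za}(s)=\hat a(z+s)-\hat a(z)$. In particular, $(\tau_za)_{[1]}=\nabla\hat a(z)^Ts$.

**(T2)** Let $a$ be homogeneous of weight $i$. Then $(\tau_za)_{[l]}$ is zero for $l>i$, equals $a$ for $l=i$, and is homogeneous of degree $i-l$ in $z$ for $l<i$.

**(T3)** If $a$ is a monomial and $\|z\|=O(1)$, every coefficient of $\tau_za$ is $O(1)$. If $z$ is also an integer vector, then $\tau_za$ has $O(1)$ terms and integer coefficients.

### 4.3. The lower bound

**Theorem 4.2.** *Let $L\ge1$ and $m\ge15\cdot4^L+2$ be integers. For all sufficiently large $n$, there is a nonempty open set $\mathcal U\subseteq(\mathbb R[x]_m)^n$ of regular systems with the following property. For every $p\in\mathcal U$, the set $V_{\mathbb R}(p)$ is nonempty, and each of its loss functions of degree less than*
$$(L+1)(m-10\cdot4^L)$$
*has a spurious minimizer.*

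*Proof.* Use the family (4.2) with
$$\mu=5\cdot4^L+1,\qquad d=\mu-1,\qquad h=m-10\cdot4^L\ge\mu+1.$$
By Proposition 3.3, it suffices to show that for large $n$ no limit loss satisfies (Min). Suppose that one exists for infinitely many $n$. Fix one, $F$, for each such $n$, and consider only these $n$.

*Step 1: the relevant multidegrees.* For fixed $r$, large $n$ and $w\in W_r$, define
$$\Psi_w(y,s)=\Phi_w(\tau_{-s}y,s),\qquad\text{so that}\qquad\Phi_w(a,z)=\Psi_w(\tau_za,z).$$
It has degree at most $L$ in $y$ and total degree $O(1)$. Also $\|\Psi_w\|_1\le n^{C_1}$, with $C_1>0$ independent of $r$. Write
$$\Psi_w=\sum_{\gamma\in\mathbb N^\mu,\ |\gamma|\le L}\Psi_{w,\gamma},$$
where $\Psi_{w,\gamma}$ is homogeneous of degree $\gamma_l$ in the coefficients of $y_{[l]}$. By Proposition 3.4(4) and (T1), $\Psi_w$ vanishes when $y_{[1]}=0$. So $\Psi_{w,\gamma}=0$ if $\gamma_1=0$.

Let $\Gamma$ be the set of $\gamma$ for which there exist $r,C$ such that
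$$\max_{w\in W_r}\|\Psi_{w,\gamma}\|_1\ge n^{-C}\quad\text{for infinitely many } n.$$
For $\gamma\notin\Gamma$ and fixed $r$, this maximum is eventually smaller than any given power of $n$. By (3.5),
$$\Psi_{v^*}\big(\tau_{z^*}c(v^*),z^*\big)=F(v^*,z^*)\ge1/C.$$
All arguments on the left are $O(1)$, so (2.1) shows that $\Gamma$ is nonempty.

Apply Lemma 4.1 to get $\theta,k,\nu,\omega$. Let $\Gamma^*$ be the set of minimizing $\gamma$, and put
$$\Theta_w=\sum_{\gamma\in\Gamma^*}\Psi_{w,\gamma}.$$
By (4.1), $\Theta_w$ does not involve $y_{[l]}$ for $k<l<\theta$.

Different $\gamma$ contribute different monomials, and there are $n^{O(1)}$ monomials in all. So, after passing to an infinite subset of the $n$, there are a fixed $r$ and vertices $v\in W_r$ with $\|\Theta_v\|_\infty\ge n^{-O(1)}$. Lemma 2.1 gives integer vectors $u\in\mathbb R^{\mathcal A}$ and $z\in\mathbb R^n$ of norm $O(1)$ such that
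$$|\Theta_v(u,z)|\ge n^{-C_2}\tag{4.3}$$
for a constant $C_2>0$. In particular $u_{[1]}\ne0$.

*Step 2: a test potential.* Let $M$ be the denominator of $\theta$. Noting that $\omega\ge\nu$, put
$$\kappa=2^{-\lceil(C_1+C_2+2)\log_2n\rceil},\qquad\eta=\kappa^{\omega-\nu+1},\qquad\epsilon=\kappa\eta,\qquad\delta=\epsilon^M.$$
Define
$$q_0=\sum_{l\le k}\kappa^{l-1}u_{[l]},\qquad\chi=1-(1-\eta)(1-\rho)^{k+1},\qquad q=q_0\chi,\qquad H=\sum_{l>\theta}u_{[l]}.$$
The terms of $q$ have weights between $1$ and $3k+2<\theta$. Put
$$y=\sum_{l<\theta}\delta^{\theta-l}q_{[l]}+H,\qquad a=\tau_{-z}y.$$
By (T3), $a$ has $O(1)$ nonzero coefficients, each of size $O(1)$. Their denominators are powers of two of size $n^{O(1)}$, so they divide $2^B$ for large $n$. After enlarging $r$, we have $a\in A_r$. Let $r'$ be given by Proposition 3.4. Let $Q$ be the closed ball of radius $\delta$ about $z$.

*Step 3: the ball $Q$ contains no zero of $g[a]$.* Write $u_{[1]}=b^Ts$, where $1\le\|b\|=O(1)$. For $\|\xi\|\le1$,
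$$\hat\chi(\xi)\ge\eta+(1-\eta)\|\xi\|^2\ge\max(\eta,\|\xi\|^2).$$
Also $\nabla\hat\chi(\xi)=t(\xi)\,\xi$ with $0\le t(\xi)\le2k+2$, and
$$\hat q_0(\xi)=b^T\xi+O(\kappa\|\xi\|^2),\qquad b^T\nabla\hat q_0(\xi)=\|b\|^2+O(\kappa).$$
Therefore, for large $n$,
$$b^T\nabla\hat q(\xi)=\hat\chi(\xi)\big(\|b\|^2+O(\kappa)\big)+t(\xi)(b^T\xi)^2+O(\kappa\|\xi\|^3)\ge\frac{\hat\chi(\xi)}2\ge\frac\eta2.$$
By (T1),
$$\hat a(z+\delta\xi)-\hat a(z)=\delta^\theta\hat q(\xi)+\hat H(\delta\xi).$$
The weights in $H$ are at least $\theta+1/M$. So the derivative of the right side in $\xi$, in direction $b$, is at least $\delta^\theta(\eta/2-O(\epsilon))>0$. Hence $g[a]=\nabla\hat a$ has no zero in $Q$.

*Step 4: values at the center and on the boundary.* Let $\|\xi\|\le1$. We have $\tau_{z+\delta\xi}a=\tau_{\delta\xi}y$. By (T2) and (T3), coefficient by coefficient,
$$(\tau_{\delta\xi}y)_{[l]}=\begin{cases}\delta^{\theta-l}\big((\tau_\xi q)_{[l]}+O(\epsilon)\big),&l<\theta,\\[2pt] u_{[l]}+O(\epsilon),&l>\theta.\end{cases}$$
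Let $w\in W_{r'}$, and substitute this into $\Psi_{w,\gamma}$. The powers of $\delta$ produce the factor $\delta^{E_\gamma(\theta)}$. For $\gamma\in\Gamma\setminus\Gamma^*$, this factor is at most $\epsilon\,\delta^{E(\theta)}$, because the exponents lie in $M^{-1}\mathbb Z$. For $\gamma\notin\Gamma$ and large $n$, we have $\|\Psi_{w,\gamma}\|_1\le\epsilon\,\delta^{E(\theta)}$, because the right side is at least $n^{-O(1)}$. Using (2.1), we get
$$\delta^{-E(\theta)}\Phi_w(a,z+\delta\xi)=\Theta_w(\tau_\xi q+H,\,z)+O(n^{C_1}\epsilon).\tag{4.4}$$
Put $\Lambda=\delta^{E(\theta)}\kappa^{\omega-\nu}$.

First take $\xi=0$. We have $q_{[1]}=\eta u_{[1]}$, and every monomial of $\Theta_w$ involves $y_{[1]}$. So the right side of (4.4) is $O(n^{C_1}\eta)$. Hence
$$\Lambda^{-1}\Phi_w(a,z)=O(n^{C_1}\kappa)=O(n^{-C_2-2}).\tag{4.5}$$

Next take $\|\xi\|=1$. The substitution defining $\tau_\xi$ sends $1-\rho$ to $-(\rho+2\xi^Ts)$, which has no constant term. So $\tau_\xi q$ and $\tau_\xi q_0$ agree in weights at most $k$. This gives
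$$(\tau_\xi q)_{[l]}=\kappa^{l-1}\big(u_{[l]}+O(\kappa)\big)\qquad(l\le k).$$
The other terms of $\tau_\xi q$ have weights in $(k,\theta)$, which $\Theta_w$ does not involve. By (4.1), the powers of $\kappa$ produce the factor $\kappa^{\omega-\nu}$ in every monomial. Thus (4.4) and (2.1) give
$$\Lambda^{-1}\Phi_w(a,s)=\Theta_w(u,z)+O(n^{-C_2-2})\qquad(s\in\partial Q).\tag{4.6}$$
Both (4.5) and (4.6) are uniform in $w\in W_{r'}$.

*Step 5: the contradiction.* Fix $s_0\in\partial Q$. By (4.3) and (4.6) with $w=v$,
$$|\Phi_v(a,s_0)|\ge\tfrac12\Lambda n^{-C_2}.$$
Proposition 3.4(3) gives $w\in W_{r'}$ with $c(w)=a$ and $F(w,s_0)\ge\frac12\Lambda n^{-C_2-1}$. For this vertex, $F(w,\cdot)=\Phi_w(a,\cdot)$. So (4.5) and (4.6) give, for large $n$,
$$\min_{s\in\partial Q}F(w,s)\ge\tfrac14\Lambda n^{-C_2-1}>F(w,z).$$
By Step 3, the ball $Q$ contains no zero of $g[c(w)]$. This contradicts (Min). ∎

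**Corollary 4.3.** *For every large $m$ and every $n$ large enough in terms of $m$, there is a nonempty finite set $S\subseteq\mathbb R^n$ with an SOS loss function of degree $2m$, such that every loss function for $S$ without spurious minimizers has degree at least $(\frac12-o(1))\,m\log_2m$ as $m\to\infty$. One can take $S=V_{\mathbb R}(p)$ for any $p$ in a nonempty open set of regular systems of degree $m$.*

*Proof.* Apply Theorem 4.2 with $L=\lfloor\log_4(m/\log_2m)\rfloor$. ∎

**Example 4.4.** Take $L=3$ and $m=3000$. For the systems of Theorem 4.2, the loss function $\|p\|^2$ has degree $6000$. Every loss function of degree below $9440$ has a spurious minimizer.

## 5. Local maximizers

For local maximizers, the construction gives the exact order of growth. We need a fact from elimination theory. Its proof uses the straightening step familiar from the descent monomials of Garsia and Stanton [3].

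**Lemma 5.1.** *Let $Z_t\subseteq(\mathbb R[\rho]_L)^N$ be the space of tuples that vanish at $\rho=t$. A polynomial of degree at most $L$ on $(\mathbb R[\rho]_L)^N$ that vanishes on $Z_1,\ldots,Z_{L+1}$ is zero.*

*Proof.* Each homogeneous part vanishes on these subspaces. So we may assume the polynomial is homogeneous of degree $k$, with $1\le k\le L$. Polarize it, and restrict each of the $k$ arguments to one of the $N$ components. This gives a linear functional $\mathcal L$ on the span of the monomials
$$\rho^\beta=\rho_1^{\beta_1}\cdots\rho_k^{\beta_k},\qquad\beta\in\{0,\ldots,L\}^k.$$
It suffices to show that $\mathcal L=0$.

Let $\beta'\in\{0,\ldots,L-1\}^k$. By assumption, $\mathcal L$ vanishes on $\rho^{\beta'}\prod_i(\rho_i-t)$ for $t\in[L+1]$, and hence for all $t$. So it vanishes on the product of $\rho^{\beta'}$ with every elementary symmetric polynomial, including $1$.

Now take any $\beta$. Since $k\le L$, some $l\in\{0,\ldots,L\}$ is not an entry of $\beta$. Let $J=\{i:\beta_i>l\}$, and obtain $\beta'$ by lowering the entries in $J$ by one. All entries of $\beta'$ are at most $L-1$, and those in $J$ are strictly larger than the others. Multiply $\rho^{\beta'}$ by the elementary symmetric polynomial of degree $|J|$. The product is $\rho^\beta$ plus monomials whose exponent vectors have smaller Euclidean norm. Induction on $\|\beta\|^2$ gives $\mathcal L(\rho^\beta)=0$. ∎

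**Theorem 5.2.** *Let $m\ge6$. For all sufficiently large $n$, there is a nonempty open set of regular systems $p$ of degree $m$ such that $V_{\mathbb R}(p)$ is nonempty and each of its loss functions of degree at most $m^2/16$ has a local maximizer.*

*Proof.* Let $L+1$ be an integer nearest to $(m+2)/8$. Put $d=2L+1$ and $h=m-2d$. Then $h\ge(m+2)/2-2\ge2$, and
$$D+1=(L+1)h\ge\frac{(m+2)^2}{16}-1>\frac{m^2}{16}.$$
Use the admissible family
$$\|s\|^{2i}e_l,\qquad2\|s\|^{2i}s\qquad(0\le i\le L,\ l\in[n]).$$
A coefficient vector is now a tuple $a=(a_0,\ldots,a_n)\in(\mathbb R[\rho]_L)^{n+1}$, and
$$g[a](s)=2a_0(\|s\|^2)\,s+\sum_{l=1}^na_l(\|s\|^2)\,e_l.$$

Suppose that $n$ is large and a limit loss $F$ satisfies (Max). By (3.5), $\Phi_{v^*}(\cdot,z^*)\ne0$. By Lemma 5.1, this polynomial is nonzero on some $Z_t$ with $t\in[L+1]$. Write the elements of $Z_t$ as $(\rho-t)a'$ and apply Lemma 2.1. This gives an integer vector $a\in Z_t$ of norm $O(1)$ with $\Phi_{v^*}(a,z^*)\ne0$.

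By Proposition 3.4(3), there is $w\in W_{r'}$, for a fixed $r'$, with $c(w)=a$ and $F(w,z^*)>0$. The map $g[a]$ vanishes on the sphere $\|s\|^2=t$. By Proposition 3.4(2) and (4), so does $F(w,\cdot)$. By (Max) and nonnegativity, $F(w,\cdot)$ vanishes on the enclosed ball, and hence everywhere. This is a contradiction. Proposition 3.3 completes the proof. ∎

The matching upper bound uses the following standard facts on subresultants [1, Chapters 4 and 8], [5, Chapter 6]. Let $P,P'\in\mathbb R[x',t]$ have total degree $m\ge2$ and nonzero coefficients of $t^m$. Their resultant $R(x')$ and first subresultant $G(x',t)$ with respect to $t$ lie in the ideal $(P,P')$. Both have total degree at most $m^2$, and $\deg_tG\le1$. If $P(x',\cdot)$ and $P'(x',\cdot)$ are coprime, then $R(x')\ne0$. If their greatest common divisor is $t-t_0$, then $G(x',\cdot)$ is a nonzero multiple of $t-t_0$.

**Proposition 5.3.** *Let $m,n\ge2$, and let $p$ be a regular system of degree $m$ with $S=V_{\mathbb R}(p)\ne\emptyset$. Then $S$ has an SOS loss function of degree at most $2m^2+2$ without local maximizers.*

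*Proof.* Choose generic linear coordinates $x=(x',t)$. Then each $p_i$ contains $t^m$, and distinct complex zeros have distinct projections $x'$. For real $x'$, the polynomials $p_i(x',\cdot)$ have at most one common complex root. Such a root is real by conjugation. It is a simple root of some $p_i(x',\cdot)$, because the Jacobian is nonsingular. So their greatest common divisor is either $1$, or $t-t_0$ with $(x',t_0)\in S$.

Take the resultants and first subresultants of $p_1$ and $\lambda^Tp$, for all $\lambda\in\mathbb R^n$ such that $\lambda^Tp$ contains $t^m$. Let $\{R_i\}$ and $\{G_i\}$ be bases of their respective spans, and put
$$f=(1+t^2)\sum_iR_i(x')^2+\sum_iG_i(x',t)^2.$$
It has degree at most $2m^2+2$ and vanishes on $S$.

Fix $x'$. For generic $\lambda$, the pair $p_1,\lambda^Tp$ has the same greatest common divisor on this line as the whole system. In the first case above, some $R_i(x')$ is nonzero, so $f(x',\cdot)>0$. In the second, $f(x',\cdot)$ is a positive multiple of $(t-t_0)^2$. Hence $f$ is a loss function for $S$. In both cases $\partial^2f/\partial t^2>0$, so $f$ has no local maximizer. ∎

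## 6. Conclusions

Low degree and absence of spurious minimizers cannot always be achieved together in the original variables. For real solution sets of systems of degree $m$ in sufficiently high dimension, the second requirement can raise the degree by a factor of order at least $\log m$. This happens on an open set of systems. For regular systems, excluding local maximizers requires degree of order exactly $m^2$ in the worst case over all dimensions.

Our argument does not determine the exact order for spurious minimizers, which may be larger than $m\log m$. It also needs $n$ large in terms of $m$, so it does not decide whether the ratio of the two degrees stays bounded in a fixed dimension.

## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] I. Bauer, F. Catanese and A. J. Di Scala, *Higher dimensional lemniscates: the geometry of $r$ particles in $n$-space with logarithmic potentials*, arXiv:1506.01919.

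[3] A. M. Garsia and D. Stanton, *Group actions on Stanley–Reisner rings and invariants of permutation groups*, Adv. Math. 51 (1984), 107–201.

[4] I. Itenberg and O. Viro, *Patchworking algebraic curves disproves the Ragsdale conjecture*, Math. Intelligencer 18 (1996), no. 4, 19–28.

[5] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

[6] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[7] J. Nie and S. Zhong, *Loss functions for finite sets*, arXiv:2112.05927.

[8] E. D. Sontag, *A remark about polynomials with specified local minima and no other critical points*, arXiv:1302.0759.
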